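# Joint Imputation and Graph Learning Soft-Thresholds the Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which graphs are returned when missing signal entries and a sequence of graph Laplacians are optimized jointly. We study the non-convex estimator of Peng and Shen on correlated weighted Erdős–Rényi graphs with $N$ nodes and polynomially growing mean degree $d=o(N)$, given $n\gg d^2\log N$ samples per graph at high signal-to-noise ratio. When more than half of the entries are observed, all stationary points approach one explicit limit. Without penalties, this limit is the true graph, amplified and then soft-thresholded. Every stationary point then has no false edges, and it has exactly the true edge set when no edge is too light. The $\ell_1$ penalty works against this effect: one explicit value cancels the bias, and larger values create false edges. The fusion penalty acts through its proximal map. The sampling rate one half is sharp, since below it every unpenalized global minimizer is asymptotically orthogonal to the true weight matrix.

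## I. Introduction

Inferring a network from signals on its nodes is a basic task in graph signal processing. A standard model takes the graph Laplacian to be the precision matrix of a Gaussian signal [2]. In applications the network changes over time and many readings are lost, so the topology must be learned together with the signals.

For complete data, much is known. The Laplacian-constrained maximum likelihood estimator is consistent in Stein loss [3]. A large $\ell_1$ penalty yields a complete graph, while non-convex penalties can recover the edges [4]. Error bounds for several graphs coupled by a fusion penalty appear in [5].

For incomplete data, one approach corrects the sample covariance and then applies a sparse estimator [8], [9]. Another treats the missing entries as optimization variables [6]. Peng and Shen [1] combine the second approach with the fusion penalty and give an ADMM algorithm for finding stationary points. Little and Rubin [7] warned that maximizing a likelihood over missing values is generally unreliable. Their warning leaves open the question relevant to topology inference: *which graph does the joint estimator learn?* To our knowledge, this question has not been studied. Table I compares the available results.

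**Table I. Results on Laplacian-constrained estimators**

| Work | Missing data | Fusion | Conclusion |
|---|---|---|---|
| [3] | no | no | Consistency in Stein loss |
| [4] | no | no | Edge recovery with a non-convex penalty |
| [5] | no | yes | Error bound |
| [6] | yes | no | Convergent algorithm |
| [1] | yes | yes | Algorithm and a stated error bound (see Remark 2) |
| This paper | yes | yes | Limit of all stationary points; edge recovery without a penalty |

Our contributions are the following.

1. For sampling rates $p>1/2$, we reduce the non-convex program to an explicit convex problem on each edge (Theorem 1).
2. We show that imputation alone removes all false edges, and we find the sharp condition for exact edge recovery. We also find the $\ell_1$ weight at which the bias vanishes and beyond which false edges dominate (Theorem 2 and Corollary 1).
3. We prove that the unpenalized estimator fails for every $p<1/2$ (Theorem 3).

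Two earlier findings are close in spirit. Zero imputation acts as a ridge penalty in regression [10], and the graphical lasso can reduce to thresholding the covariance [11]. Here the threshold is produced by the missing data and the Laplacian constraint. Our proofs borrow the resistance form of the optimality conditions [3], the random-walk form of harmonic interpolation [12], and walk-sum expansions [13]. An expansion like Lemma 1(b) appears for dense graphs in [14]. The main new step is a path-counting inequality that excludes heavy edges at every stationary point (Lemmas 5–7).

***Synopsis:*** Section II states the model and Section III constructs the limit. Section IV gives the theorems, Section V evaluates them on examples, and Section VI concludes. The Appendix contains the proofs.

***Notations:*** We write $J=\mathbf 1\mathbf 1^T$ and $[x]_+=\max\{x,0\}$. For a matrix $Z$, the $i$-th row is $Z_{i\cdot}$, and $Z_{i\cdot}(B)=\sum_{j\in B}Z_{ij}$. The norms $\|Z\|_1$, $\|Z\|_2$ and $\|Z\|_F$ are the entrywise $\ell_1$, spectral and Frobenius norms. For symmetric $Z$, put $Z[i,j]=Z_{ii}+Z_{jj}-2Z_{ij}$. Limits are taken as $N\to\infty$, and $C$ denotes constants independent of $N$.

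## II. Signal Models and Problem Formulation

### A. Graph Signal Model

There are $K$ graphs on $N$ nodes, with weight matrices $W_k^*$ and Laplacians $L_k^*$. Graph $k$ generates $n$ independent signals with law $\mathcal N(0,(L_k^*)^\dagger)$, to which independent $\mathcal N(0,\sigma^2)$ noise is added entrywise. Each entry is observed independently with probability $p$, and $q=1-p$. The data and masks are $Y_k$ and $M_k$.

### B. Problem Formulation

Let $w_{ij}\in\mathbb R_+^K$ collect the weights of the pair $(i,j)$ in candidate Laplacians $L_1,\dots,L_K$. Given a fusion matrix $A$, the estimator of [1] minimizes

$$
\sum_{k=1}^K\Big[\frac{\|M_k\odot(Y_k-X_k)\|_F^2}{n\sigma^2}+\frac{\operatorname{tr}(L_kX_kX_k^T)}{n}-\log\det\Big(L_k+\frac JN\Big)+\frac{2\alpha}{n}\|L_k\|_{1,\mathrm{off}}\Big]+\beta\sum_{i\ne j}\|Aw_{ij}\|_2. \tag{1}
$$

Here $\|L_k\|_{1,\mathrm{off}}=\operatorname{tr}L_k$ is the off-diagonal $\ell_1$ norm. We use equal sample sizes and absorb a factor $K$ into $\beta$. For $\sigma=0$, the first term is the constraint that $X_k$ match the observed entries.

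A *stationary point* is a point of finite objective value that satisfies the first-order conditions. Its weights are denoted by $\hat W_k$ and $\hat w_{ij}$.

**Assumption 1.** The vectors $w_{ij}^*$, $i<j$, are independent. With probability $1-d/N$ such a vector is zero. Otherwise it is a copy of a bounded random vector $\omega\in\mathbb R_+^K$ with $\mathbb E\omega=\mathbf 1$. The law of $\omega$ and the matrix $A$ are fixed, and $N^\epsilon\le d=o(N)$ for some fixed $\epsilon>0$.

**Assumption 2.** The rate $p\in(0,1)$ is fixed, and $n/(d^2\log N)\to\infty$.

**Assumption 3.** We have $2\alpha d/n\to c$ and $\beta d^2\to b$, with $b,c\in[0,\infty)$. Moreover $\sigma^2d\to0$, and $\sigma=0$ if $c=0$.

The coordinates of $\omega$ may be dependent and may vanish, so edges can persist, drift, appear and disappear. Signal entries have variance about $1/d$, so $\sigma^2d\to0$ means that the signal-to-noise ratio diverges, at any speed.

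Some restriction on the noise is necessary. If $\sigma>0$ and $\alpha=\beta=0$, constant columns in $X_k$ make (1) unbounded below. Under Assumption 3, either $\alpha>0$, or $\sigma=0$ and with high probability every pair is observed together with unequal values. In both cases the objective, minimized over the $X_k$, is coercive in the Laplacians, and a global minimizer exists.

## III. The Limiting Edge Map

Define

$$
\kappa=p+c,\qquad \mu=\kappa-2pq,\qquad \gamma=p^2/\mu\quad(\text{when }\mu>0). \tag{2}
$$

For $c=0$ we have $\gamma=p/(2p-1)$. For $p>1/2$, we have $\gamma\ge1$ exactly when $c\le pq$.

An informal calculation explains these constants. Take two unit-variance entries with small true correlation $r$ and fitted correlation $\hat r$. Their imputed covariance is about $p^2r+2pq\hat r$, because an observed entry feeds the fitted correlation into a missing one. Their imputed variance plus the penalty is about $\kappa$. Self-consistency gives $\hat r=\gamma r$. In a Laplacian the weights at a node must sum to its degree, so this amplification has to be offset by a shift.

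For $p>1/2$ and $\tau\in\mathbb R^K$, define

$$
\varphi_\tau(w)=\arg\min_{v\in\mathbb R_+^K}\ \tfrac12\|v-\gamma w+\tau\|_2^2+\frac b\mu\|Av\|_2. \tag{3}
$$

**Proposition 1.** *Let $p>1/2$ and $c\le pq$. There is a $\tau$ with $\mathbb E\varphi_\tau(\omega)=\mathbf 1$, and every such $\tau$ satisfies $\varphi_\tau(0)=0$.*

Appendix A gives the proof. We fix such a $\tau$ and write $\varphi=\varphi_\tau$. If $b=0$, then $\varphi_k(w)=[\gamma w_k-\tau_k]_+$ with $\tau_k\ge\gamma-1$.

## IV. Theoretical Guarantees

Assumptions 1–3 are in force. All statements hold with probability tending to one, and the error terms are uniform over stationary points.

### A. Sampling Rates Above One Half

**Theorem 1.** *Let $p>1/2$ and $c\le pq$. At every stationary point, all weighted degrees equal $(1+o(1))d/\kappa$, and*

$$
\sum_{i\ne j}\big\|\kappa\hat w_{ij}-\varphi(w^*_{ij})\big\|_2^2=o(Nd). \tag{4}
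$$

The proof is in Appendix B. Since $\|W_k^*\|_F^2$ has order $Nd$, the relative error in (4) vanishes. When fusion is negligible, we can control every entry.

**Theorem 2.** *Let $p>1/2$ and $b=0$. The following hold at every stationary point and for every $k$.*

*(i) If $c<pq$, then*

$$
\kappa[\hat W_k]_{ij}=\big[\gamma[W_k^*]_{ij}-\tau_k+e_{ij}\big]_+\quad\text{with}\quad\max_{i\ne j}|e_{ij}|=o(1). \tag{5}
$$

*In particular, $\hat W_k$ has no false edges.*

*(ii) If $c>pq$, then $\|\kappa\hat W_k-\gamma W_k^*\|_F^2=o(Nd)$. False edges carry a fraction $1-\gamma+o(1)$ of the estimated weight, and they make up a fraction $1-o(1)$ of the estimated edges.*

The proof is in Appendix C.

**Corollary 1.** *Let $p>1/2$ and $b=0$. Let $\omega_{\min}$ and $\bar\omega$ be the essential infimum and the mean of $\omega_k$ given $\omega_k>0$.*

*(i) Suppose $c<pq$. If $\omega_{\min}/\bar\omega>(pq-c)/p^2$, every stationary point has exactly the edge set of $W_k^*$. If the reverse strict inequality holds, every stationary point misses a positive fraction of the edges.*

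*(ii) If $c=pq$, every stationary point satisfies $\|(1-q^2)\hat W_k-W_k^*\|_F=o(\|W_k^*\|_F)$.*

*Proof.* Put $\tau'=(\gamma-1)\bar\omega$ and note that $1-1/\gamma=(pq-c)/p^2$. If $\gamma\omega_{\min}>\tau'$, then $\mathbb E[\gamma\omega_k-\tau']_+=1$, so $\tau_k=\tau'$. If $\gamma\omega_{\min}<\tau'$, this expectation exceeds one, so $\tau_k>\tau'$. Both claims in (i) now follow from (5). For (ii), apply Theorem 1 with $\gamma=1$, $\tau=0$ and $\kappa=1-q^2$. $\square$

**Remark 1.** Without penalties, the recovery condition is $\omega_{\min}/\bar\omega>q/p$. Unweighted graphs are therefore recovered exactly for every $p\in(1/2,1)$. The sample size $d^2\log N$ can be far below $N$, whereas the bound in [1] asks for order $Nd\log N$ samples in this model.

**Remark 2.** Theorem 2 of [1] states an error bound whose missing-data term vanishes as $n\to\infty$. In our model that bound tends to $O(d^{5/2}N^{-1/2})$. For $c\le pq$, the degrees in Theorem 1 already force $\|\hat L_k-L_k^*\|_F\ge(1/\kappa-1-o(1))d\sqrt N$, where $\kappa<1$. Taking $d=N^{1/10}$ shows that the bound cannot hold as stated. We use no result from [1].

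### B. Sampling Rates Below One Half

**Theorem 3.** *Suppose $c<p(1-2p)$, which for $c=0$ means $p<1/2$. Then every global minimizer satisfies, for every $k$,*

$$
\|\hat W_k\|_F^2\ge\frac{Nd^2}{C},\qquad \frac{\langle\hat W_k,W_k^*\rangle}{\|\hat W_k\|_F\|W_k^*\|_F}\le\frac{C}{\sqrt d}.
$$

*The same holds at every stationary point that cannot be improved by reweighting the edges at two nodes and imputing again.*

The proof is in Appendix D. In this regime the estimate has edges of weight comparable to $d$, although all true weights are bounded.

## V. Worked Examples

The numbers below are evaluations of the limiting formulas.

*(1) Edge recovery.* Some experiments in [1] draw weights uniformly from $[0.75,2]$, so $\omega_{\min}/\bar\omega=6/11$. For this law, the unpenalized estimator recovers the edge set exactly when $p>11/17$. It deletes the lightest edges when $1/2<p<11/17$, and Theorem 3 applies when $p<1/2$.

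*(2) Weight distortion.* At $p=0.8$ without penalties, $\gamma=4/3$. The true weights $0.75$ and $2$ are then estimated as about $0.68$ and $2.76$. Choosing $c=0.16$ and multiplying the output by $0.96$ removes the distortion.

*(3) Temporal changes.* Let $K=2$ and $A=(1,-1)$, and let $\omega$ be exchangeable, so that we may take $\tau_1=\tau_2$. Wherever both coordinates of $\varphi(w)$ are positive,
$$|\varphi_1(w)-\varphi_2(w)|=\gamma\big[|w_1-w_2|-2b/p^2\big]_+.$$
Changes smaller than $2b/p^2$ are erased, and the excess is amplified by $\gamma$.

## VI. Conclusion

Joint imputation biases graph learning in a way that can be computed exactly. Above sampling rate one half, the bias is a soft threshold that removes false edges, and one value of the $\ell_1$ penalty cancels it. Below one half, the unpenalized estimator concentrates weight on heavy edges.

Our results are asymptotic and do not cover bounded-degree graphs, graphs with $d$ proportional to $N$, or a fixed signal-to-noise ratio. The region $p\le1/2$, $c\ge p(1-2p)$ also remains open.

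## Appendix

### A. Proof of Proposition 1 and Preliminary Lemmas

*Proof of Proposition 1.* The function
$$\tau\mapsto\mathbb E\min_{v\ge0}\Big\{\tfrac12\|v-\gamma\omega\|_2^2+\tfrac b\mu\|Av\|_2+\langle\tau,v-\mathbf 1\rangle\Big\}$$
is concave, with gradient $\mathbb E\varphi_\tau(\omega)-\mathbf 1$. Choosing $v_k=1-\operatorname{sign}\tau_k$ bounds it by $C-\|\tau\|_1$. It therefore has a maximizer, where the gradient vanishes.

For any $v\ge0$, optimality of $\varphi(\omega)$ in the direction $v$ and the triangle inequality give $\langle\varphi(\omega)-\gamma\omega+\tau,v\rangle+\frac b\mu\|Av\|_2\ge0$. Taking expectations,
$$\langle\tau,v\rangle+\tfrac b\mu\|Av\|_2\ge(\gamma-1)\langle\mathbf 1,v\rangle\ge0.$$
Hence $0$ solves (3) at $w=0$. $\square$

**Rescaling.** From now on, multiply the data by $\sqrt d$ and divide candidate Laplacians by $d$. The noise variance becomes $\sigma^2d$, and the penalties become $c\sum_k\operatorname{tr}L_k+(b/d)\sum_{i\ne j}\|Aw_{ij}\|_2$. In exact identities, $c$ and $b$ stand for $2\alpha d/n$ and $\beta d^2$.

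We usually treat one graph and drop $k$. The true weights keep their original scale. Put $P^*=W^*/d$ and, when Proposition 1 applies, $P^\circ_{ij}=\varphi_k(w^*_{ij})/d$.

For a connected Laplacian $L=D-W$ with degrees $D_i$, define
$$V=\sum_iD_i,\quad \pi_i=\frac{D_i}{V},\quad P=D^{-1}W,\quad \chi=\max_{i,j}P_{ij},$$
$$\rho=D^{-1/2}WD^{-1/2},\quad \bar\rho=\rho-\sqrt\pi\sqrt\pi^T,\quad g=\min\{1,1-\lambda_2\},$$
where $\lambda_2$ is the second largest eigenvalue of $\rho$. Every entry of $P^m$, $m\ge1$, is at most $\chi$. Set

$$
\Sigma=D^{-1/2}(I-\rho)^\dagger D^{-1/2}=D^{-1}+PD^{-1}-\frac{2J}{V}+T,\qquad T=D^{-1/2}\bar\rho^2(I-\bar\rho)^{-1}D^{-1/2}. \tag{6}
$$

Then $T\succeq0$, $\Sigma\pi=T\pi=0$ and $L\Sigma L=L$. The effective resistance is $R_{ij}=\Sigma[i,j]=\max_x(x_i-x_j)^2/x^TLx$.

We use two forms of Bernstein's inequality.

- If $\mathbb E|\xi|^r\le r!\,vB^{r-2}/2$ for all $r\ge2$, the mean of $n$ independent copies of $\xi$ is within $\sqrt{2vx/n}+Bx/n$ of $\mathbb E\xi$ with probability at least $1-2e^{-x}$ [16, Theorem 2.10].
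- A sum of independent centered symmetric $N\times N$ matrices of norm at most $B$, whose variance has norm at most $v$, has norm above $t$ with probability at most $2Ne^{-t^2/(2v+2Bt/3)}$ [17].

**Lemma 1 (True graph).** *Put $\lambda_*=\sqrt{(\log N)/d}$. With probability tending to one:*

*(a) $P^*$ and $P^\circ$ have entries $O(1/d)$, $O(d)$ nonzero entries per row, and row sums $1+o(1)$. They are within $O(\lambda_*)$ of $J/N$ in spectral norm. Also $(P^{*2})_{ij}=o(1/d)$ for $i\ne j$.*

*(b) After a random multiple of $\mathbf 1$ is added to it, each complete noisy signal $y$ is Gaussian with covariance $\Sigma^*$, where $\Sigma^*_{ii}=1+o(1)$ and $\Sigma^*_{ij}=P^*_{ij}+o(1/d)$ for $i\ne j$.*

*Proof.* Part (a) follows from the two Bernstein inequalities and union bounds, using Proposition 1 for $P^\circ$. In particular, two nodes have $O(d^2/N+\log N)=o(d)$ common neighbors.

For (b), consider the true rescaled Laplacian. By (a), $D_i=1+o(1)$ and $\|\bar\rho\|_2=o(1)$, so the graph is connected. Subtracting $(\pi^Tx)\mathbf 1$ from a clean signal $x$ gives it covariance (6). The rows of $\bar\rho$ have norm $O(d^{-1/2})$, so $\bar\rho^3(I-\bar\rho)^{-1}$ has entries $o(1/d)$. The off-diagonal entries of $\bar\rho^2$ are $o(1/d)$ by (a). Finally, $1/N=o(1/d)$, and the noise adds $o(1)I$. $\square$

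Adding a constant to a data column and to the matching column of $X_k$ leaves (1) unchanged. We may therefore assume that $y$ has covariance $\Sigma^*$.

**Imputation.** Let $\Omega$ be the observed set of one sample, and put $h_v=1/(1+\sigma^2dD_v)$. The optimal signal satisfies
$$\hat x_v=h_v1_{v\in\Omega}\,y_v+(1-h_v1_{v\in\Omega})(P\hat x)_v.$$
Thus $\hat x=Hy$, where $H_{i\cdot}$ is the law of the endpoint of a $P$-walk from $i$ that stops with probability $h_v$ at each visit to $v\in\Omega$. If $\Omega=\emptyset$, all constant signals are equivalent and we set $H=0$. Define
$$S_n=\frac1n\sum_{t=1}^n\hat x_t\hat x_t^T,\qquad S=\mathbb E_\Omega\,H\Sigma^*H^T.$$

**Lemma 2 (Uniform concentration).** *With probability tending to one, $\max_{i,j}|(S_n-S)_{ij}|=o(1/d)$ uniformly over all connected $L$.*

*Proof.* Mark each visit of an unstopped walk to $v$ with probability $h_v$. Order the nodes as $s=(s_0,s_1,\dots)$ by their first marked visits. The law of $s$ does not depend on the sample, and $\hat x_i$ is the average over $s$ of
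$$y(s)=\sum_my_{s_m}1\{s_0,\dots,s_{m-1}\notin\Omega,\ s_m\in\Omega\}.$$
It thus suffices to control the empirical mean of $y(s)y(s')$ for all orderings $s,s'$.

The $(l,m)$ term of this product ranges over at most $N^{l+m+2}$ random variables. Each has $r$-th absolute moment at most $r!\,C^rq^{(l+m)/2}$. Apply Bernstein's inequality with $x=4(l+m+2)\log N$, for $l,m<m_0=\lceil2\log N/\log(1/q)\rceil$. The deviations sum to $O(\sqrt{(\log N)/n}+(\log N)^4/n)=o(1/d)$.

The remaining terms are bounded in total by $\|y\|_\infty^21\{s_0,\dots,s_{m_0-1}\notin\Omega\}$ plus the same expression for $s'$. This variable has $r$-th moment at most $r!(C\log N)^rN^{-2}$. Its mean is therefore $o(1/d)$. Bernstein's inequality with $x=4m_0\log N$ gives the same bound for all of its empirical means. $\square$

The rest of the proofs are deterministic. We consider an arbitrary sequence, indexed by $N$, of data satisfying Lemmas 1 and 2 and of stationary points. This gives the claimed uniformity.

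Put $Z=\Sigma-S-cI$. By Lemma 2, the first-order condition for $w_{ij}$ is

$$
-\tfrac d2Z[i,j]+b\,a_{ij}+o(1)=\Lambda_{ij}\ge0,\qquad\Lambda_{ij}w_{ij}=0. \tag{7}
$$

Across the $K$ graphs, the $a_{ij}$ form a subgradient of $\|A\cdot\|_2$ at $w_{ij}$, so they are bounded. Hence, for a suitable $\eta=C/d$,

$$
Z[i,j]\le\eta\ \text{ for all pairs},\qquad Z[i,j]\ge-\eta\ \text{ if }w_{ij}>0,\qquad-\eta\le S_{ij}\le C. \tag{8}
$$

**Lemma 3 (Degrees).** *At a stationary point, with $f=e_v-P_{v\cdot}^T$,*

$$
1/D_v\ \ge\ f^TSf+c-2\eta\ \ge\ S_{vv}+c-2\sum_jP_{vj}S_{vj}-2\eta. \tag{9}
$$

*Moreover $1/C\le D_v\le C$, $R_{ij}\le C$ and $h_v=1-o(1)$.*

*Proof.* By (8),
$$f^TZf=\sum_jP_{vj}Z[v,j]-\tfrac12\sum_{j,l}P_{vj}P_{vl}Z[j,l]\ge-2\eta.$$
Since $f=Le_v/D_v$, we have $f^T\Sigma f=1/D_v$. Together with $\|f\|_2\ge1$ and $S\succeq0$, this proves (9).

Next, (8) gives $1/D_i\le R_{ij}\le S[i,j]+2c+\eta\le C$. If the limit $c$ is positive, (9) bounds $D_v$ from above. Otherwise $\sigma=0$, and $(f^TH)_v\ge1_{v\in\Omega}P_{v\cdot}(\Omega)$, whose mean is $p^2$. Lemma 1(b) then gives $f^TSf\ge p^4-o(1)$, which again bounds $D_v$. $\square$

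**Lemma 4 (Linearization).** *If $\chi=o(1)$ at a stationary point, then $S_{ii}=p+o(1)$, and for $i\ne j$,*

$$
S_{ij}=\sum_{l,m\ge0}q^{l+m}\big[P^l(pI+p^2P^*)(P^T)^m\big]_{ij}+o(\chi+1/d). \tag{10}
$$

*Proof.* The entry $S_{ij}$ is the mean of $\Sigma^*$ at the endpoints of two walks, started at $i$ and $j$, that are independent given $\Omega$. Fix $l,m\le m_0=\lceil\log^2\chi\rceil$, and reveal $l$ and $m$ steps of the two unstopped walks. Call a step a *repeat* if it lands on a node already seen, including $i$ and $j$. At least one repeat occurs with probability $O(m_0^2\chi)$, and at least two with probability $O(m_0^4\chi^2)$.

Given the trajectories, consider the probability of stopping exactly at times $l$ and $m$. Up to a factor $(1+o(1))^{l+m+2}$, it equals $p^2q^{l+m}$ if there is no repeat, and $pq^{l+m}$ if the only coincidence is between the two endpoints. These cases produce the $(l,m)$ term of (10). That term is $O(q^{l+m}(\chi+1/d))$, so the correction factors cost $o(\chi+1/d)$ in total.

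In every other case there are either at least two repeats, or one repeat and distinct endpoints. Summed over $l,m\le m_0$, these cases contribute $O(m_0^6\chi(\chi+1/d))$ to either side. Finally, a walk survives past time $m_0$ with probability at most $(q+o(1))^{m_0}+O(m_0^4\chi^2)=o(\chi)$. This proves (10).

For $i=j$, both walks stop at time zero with probability $p+o(1)$. Otherwise, equal endpoints require a repeat or survival past $m_0$, which has probability $o(1)$. $\square$

### B. Proof of Theorem 1

In Lemmas 5–8 we assume $p>1/2$ and allow any $c\ge0$.

**Lemma 5 (Cyclic words).** *Consider a cyclic word in which neighboring letters differ. If a letter $s$ occurs $n_s$ times, its occurrences cut the word into $n_s$ gaps. Let $t_s$ be the sum, over these gaps, of the number of distinct letters in the gap. Then, for $q\le1/2$,*
$$\sum_sn_sq^{t_s}\le2q.$$

*Proof.* Let $\nu\ge2$ be the number of distinct letters, and let $\Gamma$ be the connected graph joining letters that are neighbors in the word. Let $b_s$ be the number of components of $\Gamma-s$.

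The bipartite incidence graph between the gaps of $s$ and the other letters has $n_s+\nu-1$ vertices, $t_s$ edges and $b_s\le n_s$ components. Hence $t_s\ge n_s+\nu-1-b_s$. Since $mq^m$ is nonincreasing over integers $m\ge1$, we get $n_sq^{t_s}\le b_sq^{\nu-1}$.

The number $b_s$ is at most the degree of $s$ in a fixed spanning tree of $\Gamma$. So the sum is at most $2(\nu-1)q^{\nu-1}\le2q$. $\square$

For $0<z<1$, let $G^z=\sum_{m\ge0}z^mP^mD^{-1}$. Its entries increase with $z$. Put $z_0=1-d/N$.

**Lemma 6 (Path comparison).** *At a stationary point, $S_{ij}\le(2q+o(1))G^{z_0}_{ij}+o(1)$ for $i\ne j$.*

*Proof.* Give a path $\zeta$ the weight $\mathrm{wt}(\zeta)$, the product of $z_0P_{uv}$ over its steps. Let $|\zeta|$ be the number of distinct nodes on it. For $s\in\Omega$, let $\tilde H_{is}$ be the total weight of paths from $i$ that end on first entering $\Omega$ and do so at $s$. Set $\tilde H_{is}=0$ for $s\notin\Omega$.

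We first compare $\tilde H$ with $H$. On average, a walk visits at most $q/p$ distinct nodes before entering $\Omega$. For $\Omega\ne\emptyset$, a walk from $v\notin\Omega$ visits $v$ on average $D_vR(v,\Omega)\le C$ times before entering $\Omega$, where $R(v,\Omega)$ is the resistance to the set [15, Chapter 2]. The mean entrance time on $\{\Omega\ne\emptyset\}$ is therefore $O(1)$. Since $z_0,h_v=1-o(1)$, we get $\mathbb E\|H_{i\cdot}-\tilde H_{i\cdot}\|_1=o(1)$. Consequently $S=\mathbb E\tilde H\tilde H^T+o(1)$ entrywise.

Let $f_s=\sum_\zeta\mathrm{wt}(\zeta)q^{|\zeta|-1}\le q$, where the sum runs over first-return paths at $s$. Given $s\in\Omega$, the mean of $\tilde H_{ss}-z_0(P\tilde H)_{ss}$ is $1-f_s$. So (9) and Jensen's inequality give $1/D_s\ge p(1-f_s)^2-o(1)$. Hence
$$p\le\frac{1+o(1)}{D_s}\sum_{r\ge0}(r+1)f_s^r.$$
Substitute this bound for the factor $p$ in
$$\mathbb E\tilde H_{is}\tilde H_{js}=p\sum_{\zeta_1,\zeta_2}\mathrm{wt}(\zeta_1)\mathrm{wt}(\zeta_2)\,q^{|\zeta_1\cup\zeta_2|-1},$$
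where $\zeta_1$ and $\zeta_2$ run over first-passage paths to $s$ from $i$ and $j$.

Concatenate $\zeta_1$, then $r$ first-return paths, then the reversal of $\zeta_2$. This produces each path $\zeta$ from $i$ to $j$ with $n_s=r+1$ visits to $s$ exactly once. By reversibility, the product of the weights divided by $D_s$ equals $\mathrm{wt}(\zeta)/D_j$. Since $i\ne j$, we may read $\zeta$ as a cyclic word, and the total exponent of $q$ is then $t_s$. Summing over $s$ and applying Lemma 5,
$$\sum_s\mathbb E\tilde H_{is}\tilde H_{js}\le(1+o(1))\sum_{\zeta:i\to j}\frac{\mathrm{wt}(\zeta)}{D_j}\sum_sn_sq^{t_s}\le(2q+o(1))G^{z_0}_{ij}.\qquad\square$$

To use this comparison, we relate $\Sigma$ to $G^z$. With $\theta=1-z$ and $t(\lambda)=\theta\lambda/((1-\lambda)(1-z\lambda))$,

$$
\Sigma=G^z-\frac{J}{\theta V}+D^{-1/2}t(\bar\rho)D^{-1/2}. \tag{11}
$$

On the spectrum of $\bar\rho$, we have $0\le t(\lambda)-\theta\lambda\le3(\theta/g)\lambda^2/(1-\lambda)$. Entries of a positive semidefinite matrix are bounded in absolute value by its largest diagonal entry. Therefore

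$$
\Sigma_{ij}\ge G^z_{ij}-\frac2{\theta V}-\frac{3\theta}g\max_vT_{vv}. \tag{12}
$$

**Lemma 7 (No heavy edges).** *Suppose that a stationary point satisfies $S_{ij}\le rG^{z_0}_{ij}+\delta$ for all $i\ne j$, with fixed $r\in(0,1)$ and $\delta\ge1/d$. Put $s=\max_{i\ne j}|S_{ij}|$. Then*
$$Z_{ii}\le C\delta,\qquad T_{ii}\le C(\delta+s),\qquad\chi\le C\sqrt{\delta(\delta+s)}.$$

*Proof.* Put $\bar Z=\sum_i\pi_iZ_{ii}$. Average the first inequality in (8) over $j\sim\pi$. Since $\Sigma\pi=0$, this gives $Z_{ii}+\bar Z\le3\eta$, and hence $\bar Z\le2\eta$.

Next average the second inequality in (8) with weights $w_{ij}/V$. Use the hypothesis and (11) with $\theta=\theta_0=1/(\delta N)\le d/N$. The result is
$$\bar Z\ge\frac1V\sum_{i,j}w_{ij}Z_{ij}-\eta\ge\frac1V\sum_\lambda\lambda t(\lambda)-C\delta,$$
where $\lambda$ runs over the eigenvalues of $\bar\rho$. Every term $\lambda t(\lambda)$ is nonnegative. Thus $Z_{ii}\le C\delta$ and $\sum_\lambda\lambda t(\lambda)\le C\delta N$. If $g<\theta_0$, the term for $\lambda_2$ is at least $1/(8g)$. So $g\ge\theta_0/C$ in all cases.

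By (6) and (9),
$$T_{ii}=Z_{ii}+S_{ii}+c-1/D_i+2/V\le C(\delta+s).$$
On an edge, (8) gives $Z_{ij}\le C\delta$. For $0<\varepsilon\le1$, the hypothesis and (12) with $\theta=\varepsilon\theta_0$ then give
$$(1-r)zP_{ij}/D_j\le C\delta/\varepsilon+C\varepsilon(\delta+s).$$
Choose $\varepsilon=\sqrt{\delta/(\delta+s)}$. $\square$

Define
$$\Psi(\lambda)=\frac{\kappa\lambda^2}{1-\lambda}-p\sum_{m\ge2}(m+1)(q\lambda)^m,\qquad U=\Psi(\bar\rho),\qquad F=p^2\sum_{l+m\ge1}q^{l+m}\rho^lP^*\rho^m.$$

**Lemma 8 (Reduced optimality conditions).** *At a stationary point, $D_i=1/\kappa+o(1)$, and all entries of $P,T,U,F,Z$ are $O(1/d)$. With $v_{ij}=\kappa dw_{ij}=\kappa\hat W_{ij}$ and $u_i=dZ_{ii}/2$,*

$$
\mu v_{ij}-p^2W^*_{ij}+d(U-F)_{ij}-u_i-u_j+b\,a_{ij}+o(1)=\Lambda_{ij}. \tag{13}
$$

*Proof.* Fix $r\in(2q,1)$. By Lemma 6, we may apply Lemma 7 with $\delta=o(1)$ and $s=O(1)$. Thus $\chi=o(1)$ and $Z_{ii}\le o(1)$. Lemma 4 now gives $S_{ii}=p+o(1)$ and $s=O(\chi+1/d)$. Inequality (9) gives $1/D_i\ge\kappa-o(1)$. The bound on $Z_{ii}$ and (6) give $1/D_i\le\kappa+o(1)$.

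By reversibility, (10) becomes

$$
S_{ij}=p\sum_{m\ge1}(m+1)q^m(P^m)_{ij}+p^2P^*_{ij}+F_{ij}+o(\chi+1/d). \tag{14}
$$

Here $F_{ij}=O(1/d)$ and $(m+1)q^m\le2q(3/4)^{m-1}$. So Lemma 7 applies again, with $\delta=C/d+o(\chi)$. It yields $\chi^2\le C(1/d+o(\chi))(1/d+\chi)$, which forces $\chi=O(1/d)$. It also yields $T_{ii}\le C/d$ and $Z_{ii}\le C/d$.

The entries of $T$ are therefore $O(1/d)$, and

$$
U_{ij}=T_{ij}-p\sum_{m\ge2}(m+1)q^m(P^m)_{ij}+o(1/d). \tag{15}
$$

Subtracting (14) from (6) gives, for $i\ne j$,
$$dZ_{ij}=\mu v_{ij}-p^2W^*_{ij}+d(U-F)_{ij}+o(1)=O(1).$$
Applying (8) to any edge at $i$ now gives $Z_{ii}\ge-C/d$. Substitution in (7) proves (13). $\square$

*Proof of Theorem 1.* Lemma 8 gives the degrees. The vector $v^\circ_{ij}=\varphi(w_{ij}^*)$ satisfies
$$\mu v^\circ_{ij}-p^2w^*_{ij}+\mu\tau+b\,a^\circ_{ij}=\Lambda^\circ_{ij},$$
with subgradient and complementarity conditions as in (7). Subtract this from (13), read as an equation in $\mathbb R^K$. Monotonicity of subdifferentials gives

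$$
\mu\sum_{i\ne j}\|v_{ij}-v^\circ_{ij}\|_2^2\le\sum_{i\ne j}\langle u_i+u_j+\mu\tau,\ v_{ij}-v^\circ_{ij}\rangle+d^2\sum_k\langle F-U,\ \rho-P^\circ\rangle+o(Nd). \tag{16}
$$

In each graph, $v$ and $v^\circ$ both have row sums $(1+o(1))d$, and $u$ is bounded. So the first sum on the right is $o(Nd)$. It remains to prove $\langle F-U,\rho-P^\circ\rangle\le o(N/d)$ for each graph.

*Terms with $F$.* We have $\langle F,P^\circ\rangle\ge0$ and $\|\rho\|_F^2=O(N/d)$. By Lemma 1(a), $\|F\|_F\le C+C\lambda_*\|\rho\|_F=o(\sqrt{N/d})$. Hence $\langle F,\rho\rangle=o(N/d)$.

*Terms with $U$.* Since $|\Psi(\lambda)|\le C\lambda^2/(1-\lambda)$, the nuclear norm of $U$ is at most $C\operatorname{tr}T=O(N/d)$. Also $U\sqrt\pi=0$ and $\|P^\circ-\sqrt\pi\sqrt\pi^T\|_2=o(1)$. Hence $\langle U,P^\circ\rangle=o(N/d)$. Finally,
$$\lambda\Psi(\lambda)=(\kappa-3pq^2)\lambda^3+\lambda^4\Big[\frac\kappa{1-\lambda}-p\sum_{m\ge3}(m+1)q^m\lambda^{m-3}\Big].$$
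For $\lambda\ge0$, the bracket is nonnegative term by term. For $\lambda<0$, the series alternates with decreasing terms and is at most $4q^3\le1/2$, so the bracket is again nonnegative. Since $\operatorname{tr}\bar\rho^3=\operatorname{tr}\rho^3-1\ge-1$, we obtain $\langle U,\rho\rangle\ge-\kappa=-o(N/d)$. $\square$

### C. Proof of Theorem 2

We begin with two lemmas for part (i), where $\tau>0$ and $0\le P^\circ\le\gamma P^*$. Equation (13) now reads

$$
v_{ij}=[\gamma W^*_{ij}-\tau+\xi_i+\xi_j+r_{ij}]_+,\qquad\xi_i=\frac{u_i}\mu+\frac\tau2,\qquad r_{ij}=\frac d\mu(F-U)_{ij}+o(1). \tag{17}
$$

Both $\xi$ and $r$ are bounded, and we must show that they vanish uniformly. Theorem 1 and Cauchy–Schwarz show that $P-P^\circ$ has $\ell_1$ norm $o(N)$ on the support of $P^\circ$. The row sums of $P$ and $P^\circ$ agree up to $o(1)$, so $\|P-P^\circ\|_1=o(N)$.

**Lemma 9 (One-sided bound).** *For $i\ne j$, we have $-o(1/d)\le U_{ij}\le T_{ij}+o(1/d)$.*

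*Proof.* The upper bound follows from (15). For the lower bound, we first show that $gN/d\to\infty$. This is clear if $\lambda_2<1/2$. Otherwise let $\psi\perp\sqrt\pi$ be a unit eigenvector for $\lambda_2$. From $T_{ii}\le C/d$ we get $\|\psi\|_\infty^2\le Cg/d$. Hence
$$\tfrac12\le\psi^TP^\circ\psi+\|\psi\|_\infty^2\|\rho-P^\circ\|_1\le o(1)+o(gN/d),$$
which proves the claim.

Taking $\theta=\sqrt{gd/N}$ in (12) gives $\Sigma_{ij}\ge G^z_{ij}-o(1/d)$, with $z=1-o(1)$. By (6) and (15),
$$U_{ij}\ge\sum_{m\ge2}\big(z^m/D_j-p(m+1)q^m\big)(P^m)_{ij}-o(1/d).$$
All the coefficients are nonnegative for large $N$. $\square$

**Lemma 10 (Local errors).** *Suppose $|B|=o(N)$ and $\|P_{i\cdot}-P^\circ_{i\cdot}\|_1=o(1)$ uniformly for $i\notin B$. There is a set $B_1$ with $|B_1|\le d^{-1/2}|B|$ such that, uniformly for $i\notin B_1$,*
$$P^*_{i\cdot}(B)=o(1),\qquad\|(P^*P)_{i\cdot}\|_2+\|F_{i\cdot}\|_2=o(d^{-1/2}),$$
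$$\max_j|(P^*T)_{ij}|=o(1/d),\qquad\sum_jP^*_{ij}|r_{ij}|=o(1).$$

*Proof.* Since $d\ge N^\epsilon$, we can fix $m_0\ge1$ with $\lambda_*^{m_0}\sqrt N\to0$. Let $B_1$ contain the nodes $i$ for which $(P^*(P^\circ)^m)_{i\cdot}(B)>|B|/N+d^{-1/8}$ for some $0\le m\le m_0$. These matrices are within $O(\lambda_*)$ of $J/N$ in spectral norm. Chebyshev's inequality gives $|B_1|\le C\lambda_*^2d^{1/4}|B|\le d^{-1/2}|B|$.

Fix $i\notin B_1$. The identity $P^m-(P^\circ)^m=\sum_{l<m}(P^\circ)^l(P-P^\circ)P^{m-1-l}$ gives

$$
\|(P^*P^m)_{i\cdot}-(P^*(P^\circ)^m)_{i\cdot}\|_1=o(1),\qquad m\le m_0. \tag{18}
$$

For $m=1$, both rows have entries $O(1/d)$, and the second has Euclidean norm $o(d^{-1/2})$ by Lemma 1(a). So the first does too. Lemma 1(a) also gives $\|(\rho^lP^*)_{i\cdot}\|_2=o(d^{-1/2})$ uniformly over $l\ge1$. These two estimates bound $\|F_{i\cdot}\|_2$.

The top unit eigenvector of $P^\circ$ is within $o(1)$ of $\mathbf 1/\sqrt N$, and its other eigenvalues are $O(\lambda_*)$. Hence $(P^*(P^\circ)^{m_0})_{i\cdot}$ is within $o(1)$ in $\ell_1$ of a multiple of that eigenvector. Its sum is $1+o(1)$, so (18) yields $\|(P^*P^{m_0})_{i\cdot}-\pi^T\|_1=o(1)$. Now write
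$$P^*T=\sum_{m=2}^{m_0+1}P^*(P^mD^{-1}-J/V)+P^*P^{m_0}T.$$
In row $i$, the last term is $o(1/d)$ because $\pi^TT=0$. The other terms are $o(1/d)$ because $(P^*P^m)_{ij}\le\|(P^*P)_{i\cdot}\|_2\|P^{m-1}e_j\|_2$.

Finally, $\sum_jP^*_{ij}F_{ij}=o(1/d)$ by Cauchy–Schwarz. Lemma 9 gives $\sum_jP^*_{ij}|U_{ij}|\le(P^*T)_{ii}+o(1/d)$. These prove the last assertion. $\square$

*Proof of Theorem 2(i).* Call $B$ *exceptional* if $|B|=o(N)$ and $\|P_{i\cdot}-P^\circ_{i\cdot}\|_1+|\xi_i|=o(1)$ uniformly for $i\notin B$.

*Step 1: an exceptional set exists.* Markov's inequality supplies a set to which Lemma 10 applies. Hence $\sum_{i,j}P^\circ_{ij}|r_{ij}|=o(N)$. When $v_{ij}$ and $v^\circ_{ij}$ are both positive, (17) gives

$$
\xi_i+\xi_j=v_{ij}-v^\circ_{ij}-r_{ij}. \tag{19}
$$

Pairs with $v_{ij}=0$ have total $P^\circ$-weight $o(N)$. Therefore $\sum_{i,j}P^\circ_{ij}(\xi_i+\xi_j)^2=o(N)$. By Lemma 1(a), this sum is at least $(2-o(1))\|\xi\|_2^2$. Another use of Markov's inequality gives an exceptional set.

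*Step 2: exceptional sets shrink.* Let $B$ be exceptional, and take $B_1$ from Lemma 10. Fix $i\notin B_1$. There are at least $d/C$ indices $j$ with $v^\circ_{ij}>0$, and each has $W^*_{ij}>\tau/\gamma$. By Lemma 10, the sum of $|\xi_j|+|r_{ij}|$ over these indices is $o(d)$. They also satisfy $v_{ij}\ge v^\circ_{ij}+\xi_i+\xi_j+r_{ij}$. Comparing row sums gives $\xi_i\le o(1)$.

For $i,j\notin B_1$, equation (17) and Lemma 9 now give
$$v_{ij}\le[\gamma W^*_{ij}-\tau+dF_{ij}/\mu+o(1)]_+.$$
On the $O(d)$ true edges at $i$, this implies $[v_{ij}-v^\circ_{ij}]_+\le dF_{ij}/\mu+o(1)$. On the other pairs, it implies $v_{ij}\le[dF_{ij}/\mu-\tau/2]_+\le Cd^2F_{ij}^2$. The bound on $\|F_{i\cdot}\|_2$ thus yields $\sum_{j\notin B_1}[v_{ij}-v^\circ_{ij}]_+=o(d)$.

Let $B'=B_1\cup\{i:P_{i\cdot}(B_1)>d^{-1/8}\}$. The column sums of $P$ are bounded, so $|B'|\le d^{-1/4}|B|$. For $i\notin B'$, the preceding estimate and the row sums give $\|P_{i\cdot}-P^\circ_{i\cdot}\|_1=o(1)$. Then (19) holds on a set of $P^\circ_{i\cdot}$-weight $1-o(1)$, and averaging it gives $\xi_i=o(1)$. So $B'$ is exceptional. After $\lceil4/\epsilon\rceil+1$ repetitions, the empty set is exceptional.

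*Step 3: the remainder vanishes.* Lemma 10 now applies to every row. Let $i\ne j$. Replacing rows of $P$ by rows of $P^\circ\le\gamma P^*$ shows that
$$(P^2)_{ij},\ (P^*\rho)_{ij},\ (\rho P^*)_{ij}\ \le\ C(P^{*2})_{ij}+o(1/d)=o(1/d).$$
For $l+m\ge2$, the entry $(\rho^lP^*\rho^m)_{ij}$ is the inner product of a vector of norm $o(d^{-1/2})$ with one of norm $O(d^{-1/2})$, by Lemma 10 and its proof. So $F_{ij}=o(1/d)$.

Next, $T=P^2D^{-1}-J/V+PT$, and $T\ge-o(1/d)$ entrywise by Lemma 9. Hence $T_{ij}\le\gamma(P^*T)_{ij}+o(1/d)=o(1/d)$. Lemma 9 gives $U_{ij}=o(1/d)$. Thus $r_{ij}=o(1)$, and (17) becomes (5). $\square$

*Proof of Theorem 2(ii).* Here $\gamma<1$. Repeat the proof of Theorem 1 with $\tau=0$, $v^\circ=\gamma W^*$ and $P^\circ=\gamma P^*$, which is within $o(1)$ of $\gamma\sqrt\pi\sqrt\pi^T$ in spectral norm. Only the first sum on the right of (16) changes. For each graph, it equals $2(1-\gamma)d\sum_iu_i+o(Nd)$.

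Since $b=0$, (7) gives $Z[i,j]\le o(1/d)$. Averaging over $\pi\otimes\pi$ and using $\pi^TZ\pi\le0$ yields $\sum_iu_i\le o(N)$. This proves the Frobenius estimate.

By Cauchy–Schwarz, $v$ sums to $(\gamma+o(1))Nd$ over the true edges. Over the false edges, it therefore has sum $(1-\gamma+o(1))Nd$ and sum of squares $o(Nd)$. So the number of false edges divided by $Nd$ tends to infinity, while there are only $O(Nd)$ true edges. $\square$

### D. Proof of Theorem 3

The hypothesis says that $\mu<0$. We show that along any subsequence of stationary points with $\|P\|_F^2=o(N)$, the objective can be lowered by reweighting at two nodes. This forces $\|P\|_F^2\ge N/C$ at the points in the theorem. Lemma 3 then gives $\|\hat W\|_F^2\ge Nd^2/C$ and $\langle\hat W,W^*\rangle\le C\|\hat W\|_1\le CNd$, which prove both claims.

*Step 1: choosing an edge.* If $\|P\|_F^2=o(N)$, then all but $o(N)$ rows of $P$ have uniformly vanishing entries. The stationary law $\pi$ is comparable to the uniform law. So, from all but $o(N)$ starting nodes, the walk uses only such rows for any fixed number of steps, with probability $1-o(1)$.

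For two such starting nodes $u,v$, count repeats as in Lemma 4 with $m_0$ fixed, and then let $m_0$ grow. This gives $S_{uv}=p1_{u=v}+o(1)$. Discard the $o(N)$ further nodes whose first step leaves this set with non-vanishing probability, and call the remaining set $\mathcal V$. By (9), $D_v\le1/\kappa+o(1)$ on $\mathcal V$. For distinct $u,v\in\mathcal V$, the test vector $e_u-e_v$ and (8) give
$$2\kappa-o(1)\le\frac4{D_u+D_v+2w_{uv}}\le R_{uv}\le2\kappa+o(1).$$
Edges touching $o(N)$ nodes carry weight $o(V)$. So there is an edge $(i,j)$ within $\mathcal V$ such that $P_{i\cdot}(\mathcal V)$ and $P_{j\cdot}(\mathcal V)$ are $1-o(1)$.

With $E_{uv}=(e_u-e_v)(e_u-e_v)^T$, put
$$\Delta=E_{ij}-\sum_lP_{il}E_{il}-\sum_lP_{jl}E_{jl}.$$
For small fixed $t>0$, the matrix $L+t\Delta$ is a connected Laplacian. We have $\|\Delta\|_1\le12$, $\Delta_{ii},\Delta_{jj}=o(1)$ and $\|\Delta\|_F^2=2+o(1)$. All pairs involved are edges, so $\operatorname{tr}(\Delta Z)=o(1)$ by (8).

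*Step 2: the determinant.* The resistance matrix $R$ is bounded entrywise and equals $2\kappa(J-I)+o(1)$ on $\mathcal V\times\mathcal V$. The rows of $\Delta$ outside $\mathcal V$ have total $\ell_1$ norm $o(1)$. Since $\Delta\mathbf 1=0$,
$$\operatorname{tr}(\Sigma\Delta\Sigma\Delta)=\tfrac14\operatorname{tr}(R\Delta R\Delta)=\kappa^2\|\Delta\|_F^2+o(1)=2\kappa^2+o(1).$$
The log-determinant term in (1) therefore changes by $-t\operatorname{tr}(\Delta\Sigma)+t^2\kappa^2+O(t^3)+o(1)$.

*Step 3: the signal terms.* After minimization over $X$, the first two terms of (1) have gradient $S_n$ in $L$. By Lemma 2, their change along the segment equals the change in their expectation, up to $o(1)$.

Keeping the old imputation $\hat x$ costs $t\operatorname{tr}(\Delta S)$ in expectation. On the event $\{i\notin\Omega,\ j\in\Omega\}$, we have $(L\hat x)_i=0$ and $(\Delta\hat x)_i=(1-P_{ji})(\hat x_i-\hat x_j)$. Optimizing the single coordinate $x_i$ then saves
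$$\frac{t^2(1-P_{ji})^2(\hat x_i-\hat x_j)^2}{D_i+t\Delta_{ii}}.$$
On this event $H_{jj}=1-o(1)$, while $\mathbb EH_{ij}=o(1)$ by the repeat count. By Lemma 1(b), the expected saving is at least $t^2\kappa pq-o(1)$. The disjoint event with $i$ and $j$ exchanged saves the same amount.

The penalties change by $tc\operatorname{tr}\Delta+O(1/d)$. In total, the objective changes by at most
$$-t\operatorname{tr}(\Delta Z)+t^2\kappa(\kappa-2pq)+O(t^3)+o(1)=t^2\kappa\mu+O(t^3)+o(1).$$
This is negative for small fixed $t$ and large $N$. $\square$
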